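# Efficient Estimation of the Hurst Index in Periodic Fractional Autoregression: How Many Cycles Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many cycles of a periodic autoregression driven by fractional Gaussian noise must be observed for the Hurst index $H$ to be estimated efficiently. The coefficients are arbitrary subject to a stability bound, and the period may grow with the sample size $n$. If the period $T$ is known, an estimator that is efficient at every $H\in(0,1)$ exists if and only if $n/T\to\infty$, however slowly. If only an upper bound $T^*$ on the period is known, one exists if and only if $n/(T^*\log n)\to\infty$. The construction uses polynomial identities among local covariances, which eliminate the periodic coefficients exactly and lose an arbitrarily small share of the information. The lower bound uses a small random periodic perturbation that is mistaken for a change in $H$.

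## 1 Introduction

Hydrological and financial records often combine seasonality with long memory or roughness. Cai and Shang [4] describe such records by the periodic fractional autoregressive model PFAR(1),
$$X_t=\phi_tX_{t-1}+\varepsilon_t,\qquad \phi_{t+T}=\phi_t, \tag{1}$$
where $\varepsilon$ is fractional Gaussian noise (fGn) with Hurst index $H$. They seek an estimator of $H$ that is unaffected by the periodic structure and asymptotically efficient. They take $T$ fixed and known, and give the details for $T=2$.

In applications the period is often much larger than the number of cycles $N=n/T$. Thirty years of daily data have $T=365$ and $N=30$. The period may also be unknown. The question is then how complicated the periodic structure can be before efficient estimation of $H$ becomes impossible.

This paper answers that question in three parts. First, it gives an information bound for $H$ that is valid uniformly in the period. Second, it attains the bound whenever the period belongs to a given set $\mathcal T$ with
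$$\frac{n/\max\mathcal T}{\log(2|\mathcal T|)}\longrightarrow\infty. \tag{2}$$
Third, it shows that (2) is necessary whenever half of the candidates are at least half as large as the largest. Thus a known period requires only $N\to\infty$, and an unknown period costs exactly a factor $\log n$.

For stationary Gaussian series, likelihood theory is developed by Dahlhaus [7], Lieberman, Rosemarin and Rousseau [13], Cohen et al. [6], and Takabatake, Yu and Zhang [19]. Ben Hariz et al. [1] give an efficient one-step estimator for constant autoregressive coefficients, and [4] adapts that approach to (1). All these works have a fixed number of parameters. Sun, Hart and Genton [18] estimate an unknown integer period of a mean sequence.

A growing period creates the incidental parameter problem of Neyman and Scott [14]. With $T$ independent strata of size $N$, maximum likelihood generally needs $T=o(N)$. Bias corrections relax this condition [9, 12], and the order-$q$ orthogonal moments of Bonhomme, Jochmans and Weidner [3] allow $T=o(N^q)$. Chang and Kuchibhotla [5] develop debiasing of growing order for independent data. Here a known period may grow arbitrarily fast relative to $N$, although neither the seasons nor the cycles are independent.

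The main new step is algebraic: each $\phi_t$ is a rational function of finitely many nearby covariances, with a denominator that never vanishes on the model. This yields polynomial constraints whose gradients approximate the efficient score. Several established devices are also used. Polynomial covariance constraints are estimated by U-statistics, as in Sturma, Drton and Leung [17]. The period is chosen by pairwise comparisons, in the spirit of Birgé [2]. The lower bound uses the second moment method [11].

Section 2 gives the notation, the information bound and a moment inequality. Section 3 treats the initial estimators, and Section 4 the efficient estimator. Section 5 shows that (2) is necessary, and Section 6 concludes. The proofs are collected in the Appendices.

## 2 Preliminaries

### 2.1 Model, Notations and Assumptions

We observe $X_1,\dots,X_n$ from (1), with $X_0=0$, and write $P_{H,\phi}$ for their law. As in [4], the noise has autocovariance
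$$\rho(j)=\rho_H(j)=\tfrac12\big(|j+1|^{2H}-2|j|^{2H}+|j-1|^{2H}\big).$$
An unlabelled integral is taken over $[-\pi,\pi]$ against $d\lambda/2\pi$. Then $\rho(j)=\int e^{ij\lambda}f$, where
$$f(\lambda)=C_H(1-\cos\lambda)\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-2H-1}\asymp|\lambda|^{1-2H}.$$
Put $\alpha=\partial_H\log f=-2\log|\lambda|+O(1)$, with Fourier coefficients $\alpha_j$. We assume:

$\mathcal A_0$: $H\in(0,1)$ and $\phi\in\Phi_r=[-r,r]^{\mathbb Z}$ for some $r<1$.

$\mathcal A_1$: $\phi$ has a period $T$ in a given set $\mathcal T=\mathcal T_n\subset\{1,\dots,n\}$.

From now on $N=n/\max\mathcal T$. Both $T$ and $\phi$ may depend on $n$.

**Notation.** The set $\Phi_r$ carries the product topology, and $\phi^{(t)}=(\phi_{t+i})_{i\in\mathbb Z}$. We write $\langle j\rangle=1+|j|$ and ${:}UV{:}=UV-E(UV)$. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_v$ denote the Euclidean, operator, Hilbert–Schmidt and $L^v$ norms.

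Throughout, $K\subset(0,1)$ is a compact set of which $1/2$ is not an accumulation point. Positive constants $c,C,\delta$ and remainder terms are uniform over $H\in K$ and $\phi\in\Phi_r$.

The two-sided solution of (1) is
$$\bar X_{t-1}=\sum_{j\ge1}\pi_{t,j}\varepsilon_{t-j},\qquad \pi_{t,1}=1,\quad \pi_{t,j}=\phi_{t-1}\cdots\phi_{t-j+1}.$$
It satisfies $|X_t-\bar X_t|\le r^t|\bar X_0|$.

### 2.2 The Information Bound

Let $w$ and $g$ be obtained by filtering $\varepsilon$ with transfer functions $1/f$ and $\alpha$. In particular, $\operatorname{Cov}(w_u,\varepsilon_t)=1\{u=t\}$. Define
$$h_t=\tfrac12{:}w_tg_t{:},\qquad s_t=\bar X_{t-1}w_t,\qquad \Gamma_{ut}=\operatorname{Cov}(s_u,s_t),\qquad b_t=\sum_{j\ge1}\pi_{t,j}\alpha_j .$$

**Lemma 2.1.** *The matrix $\Gamma$ is boundedly invertible on $\ell^\infty(\mathbb Z)$. The sequence $a=\Gamma^{-1}b$ has the form $a_t=a_0(H,\phi^{(t)})$, with $a_0$ continuous on $K\times\Phi_r$. Put*
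$$\Lambda_n=\sum_{t=1}^n(h_t-a_ts_t),\qquad I_n=I_n(H,\phi)=\frac12\int\alpha^2-\frac1n\sum_{t=1}^na_tb_t .$$
*Then $c\le I_n\le C$ for large $n$, and*
$$\operatorname{Var}\Lambda_n=nI_n+o(n),\qquad \sum_{t\in\mathbb Z}\operatorname{Cov}(\Lambda_n,s_t)^2=o(n). \tag{3}$$

**Proposition 2.2.** *Let $\dot\phi$ be a uniformly bounded sequence and $\Xi_n=n^{-1/2}\sum_{t=1}^n(h_t+\dot\phi_ts_t)$. The exact score in the direction $(1,\dot\phi)$ equals $\sqrt n\,\Xi_n+o(\sqrt n)$ in $L^2$. For $u\in\mathbb R$,*
$$\log\frac{dP_{H+u/\sqrt n,\ \phi+u\dot\phi/\sqrt n}}{dP_{H,\phi}}=u\,\Xi_n-\frac{u^2}2\operatorname{Var}\Xi_n+o_P(1).$$
*The pair $(\Xi_n,\Lambda_n/\sqrt n)$ is asymptotically normal, and the covariance of its components is $I_n+o(1)$.*

The least favourable direction is therefore $\dot\phi=-a$, which inherits every period of $\phi$. By the convolution and local minimax theorems [10, Ch. 7], the variance $1/I_n$ cannot be improved even if the period is known.

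**Definition 2.3.** An estimator $\hat H_n$ is *efficient at $H$* if
$$\sqrt{nI_n(H,\phi_n)}\,\big(\hat H_n-H-u/\sqrt n\big)\xrightarrow{\mathcal L}\mathcal N(0,1)\quad\text{under }P_{H+u/\sqrt n,\,\phi_n}$$
for every $u\in\mathbb R$, every $r<1$, and every sequence $\phi_n\in\Phi_r$ satisfying $\mathcal A_1$.

### 2.3 Local Covariances and a Moment Inequality

For a window length $k$, put
$$Z_t=(\bar X_{t+i})_{|i|\le k},\qquad \gamma_t=EZ_tZ_t^\top=:\gamma(H,\phi^{(t)}),\qquad W_t=Z_tZ_t^\top-\gamma_t .$$

We describe the estimators as if $Z_1,\dots,Z_n$ were observed. To implement them, use $X$ in place of $\bar X$ and keep only the times $\sqrt n\le t\le n-\sqrt n$. The discarded times change $\Lambda_n$ by $O_P(n^{1/4})$. Using $X$ changes each polynomial statistic by $O_P(e^{-c\sqrt n})$. All the estimates below absorb these errors.

If $H\ne1/2$, let $\chi_t$ be the bounded solution of $\chi_t=\phi_t\chi_{t-1}+1$, which is the response of (1) to a constant input. If $H=1/2$, let $\chi_t=0$. Write $\boldsymbol\chi_t=(\chi_{t+i})_{|i|\le k}$, and define the affine space
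$$\mathcal M(H,\phi)=\{\gamma_0+\boldsymbol\chi_0y^\top+y\boldsymbol\chi_0^\top:\ y\in\mathbb R^{2k+1}\}.$$
Its directions are those in which the low frequencies of the noise disturb a sample covariance.

Let $\nu=1/N+n^{-1/4}$. A *design* is a random tuple $\mathbf t=(t_1,\dots,t_m)\in\{1,\dots,n\}^m$, independent of the data, with two properties:

- Each $t_l$ takes any given value with probability at most $C/n$.
- Given some auxiliary variable, the $t_l$ are independent, and each falls in any interval of length $2n^{3/4}$ with probability at most $C\nu$.

Write $\mathsf E$ for the average over the design. Write $\mathsf E^\circ$ for the same average with the indicator that $\mathbf t$ is *separated*, meaning that all its mutual distances exceed $n^{3/4}$. Two designs will be used, for $R,S\in\mathcal T$.

*Class design for $S$.* Draw $s$ uniformly from $\{1,\dots,n\}$. Then draw the $t_l$ independently and uniformly from $\{1\le t\le n:t\equiv s \bmod S\}$.

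*Grid design for $(R,S)$, with $m=2d$.* Draw independent uniform integers $s\in[1,n/3]$, $j\in[0,n/(3S)]$ and $i_1,\dots,i_{2d}\in[0,n/(3R)]$. Set $t_l=s+i_lR$ for $l\le d$, and $t_l=s+jS+i_lR$ for $l>d$.

**Lemma 2.4.** *Fix $k$ and $m$.*

*(i) If $A_t$ are uniformly bounded linear forms with $A_t[\boldsymbol\chi_t\boldsymbol\chi_t^\top]=0$, then $\|\sum_tx_tA_t[W_t]\|_2\le C|x|$.*

*(ii) Let $\emptyset\ne J\subset\{1,\dots,m\}$, and let $A(\mathbf t)$ be uniformly bounded multilinear forms in $|J|$ matrices, not depending on the data. Put*
$$\beta=\mathsf E^\circ\big|A(\mathbf t)[\boldsymbol\chi_{t_l}\boldsymbol\chi_{t_l}^\top:l\in J]\big|,\qquad \sigma^2=\begin{cases}\mathsf E\|A(\mathbf t)\|^2,&|J|=1,\\ 1/N,&|J|\ge2.\end{cases}$$
*Then, for $2\le v\le2+\log n$,*
$$\big\|\mathsf E^\circ A(\mathbf t)[W_{t_l}:l\in J]\big\|_v\le C\sigma\sqrt{v/n}+Cn^{-\delta}(\beta+n^{-1/2}).$$

We apply (ii) with $v=2+\log|\mathcal T|$. Since $|\mathcal T|^{1/v}\le e$, the bound then holds simultaneously over any family indexed by $\mathcal T$, up to a common factor $O_P(1)$.

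## 3 Initial Estimators of PFAR(1) Models

### 3.1 A Consistent Estimator of the Hurst Index

Let $\Pi_S$ be the orthogonal projection onto $S$-periodic sequences indexed by $\{1,\dots,n\}$. Among the sequences $\Pi_S(Z_tZ_t^\top)_t$, $S\in\mathcal T$, let $\hat\gamma$ have the largest norm. Define
$$\tilde H\in\arg\min_{H'\in K}\sum_{t=1}^n\operatorname{dist}^2\big(\hat\gamma_t,\gamma(H',\Phi_r)\big).$$

**Proposition 3.1.** *Assume $\mathcal A_1$ and $N\to\infty$. If the window length grows slowly enough, there is a deterministic sequence $\varrho_n\to0$, with $\varrho_n\ge n^{-1/4}$, such that $P(|\tilde H-H|>\varrho_n/2)\to0$ uniformly.*

**Remark 1.** The initial estimator in [4] applies log-periodogram regression to the sums over cycles. It cannot serve here. For $T=2$, aliasing carries frequency $\pi$ to frequency zero with gain $|\phi_1-\phi_2|/(1-\phi_1\phi_2)$. If $H<1/2$ and $\phi_1\ne\phi_2$, the spectral density of the sums therefore has a positive limit at zero, and its exponent does not reveal $H$.

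### 3.2 A Rational Formula for the Periodic Coefficients

In what follows, a *polynomial* $p(\gamma;H')$ is a polynomial in the entries of $\gamma$ whose coefficients are smooth functions of $H'\in(0,1)$.

**Proposition 3.2.** *Every $H_0\in K$ has a neighbourhood $U$ in $K$ with the following property. There are a window length $k$ and polynomials $p,q$ such that, for all $H\in U$ and $\phi\in\Phi_r$,*
$$q(\gamma(H,\phi);H)\ge c,\qquad p(\cdot\,;H)=\phi_0\,q(\cdot\,;H)\ \text{ on }\mathcal M(H,\phi).$$

At $H=1/2$ this is the Yule–Walker formula. For $H\neq1/2$ it is an exact formula on a finite window, although the process has infinite memory.

## 4 Efficient Estimator of PFAR(1) Models

### 4.1 Construction of the Estimator

**Proposition 4.1.** *Let $H_0\in K$ and $\eta>0$. After shrinking $U$ and enlarging $k$, there is a polynomial $P$ such that, for all $H\in U$ and $\phi\in\Phi_r$:*

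*(i) $P(\cdot\,;H)$ vanishes on $\mathcal M(H,\phi)$.*

*(ii) With $L_t=\nabla P(\gamma_t;H)[W_t]$ and $J_n=-n^{-1}\sum_{t=1}^n\partial_{H'}P(\gamma_t;H)$, for large $n$,*
$$\Big\|\sum_{t=1}^nL_t-\Lambda_n\Big\|_2\le\eta\sqrt n,\qquad |J_n-I_n|\le\eta .$$

Take $\eta$ small enough that $J_n\ge c$. Define also
$$Q(\gamma,\gamma';H')=\big(p(\gamma;H')q(\gamma';H')-p(\gamma';H')q(\gamma;H')\big)^2 .$$
Let $d$ bound the degrees. The *polarization* $\tilde P$ is the unique symmetric function of $d$ matrices that is affine in each and satisfies $\tilde P(\gamma,\dots,\gamma)=P(\gamma)$. Polarizing $Q$ in each of its two arguments gives a function $\tilde Q$ of $2d$ matrices.

**Step 1: one estimator for each candidate.** Using the class design for $S$, put
$$\Psi_S(H')=\mathsf E^\circ\tilde P\big(Z_{t_1}Z_{t_1}^\top,\dots,Z_{t_d}Z_{t_d}^\top;H'\big).$$
Let $\hat H_S$ minimize $|\Psi_S|$ on $[\tilde H-\varrho_n,\tilde H+\varrho_n]$.

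**Step 2: comparison of the candidates.** Using the grid design for $(R,S)$, put
$$D_{R,S}(H')=\mathsf E^\circ\tilde Q\big(Z_{t_1}Z_{t_1}^\top,\dots,Z_{t_{2d}}Z_{t_{2d}}^\top;H'\big).$$
This statistic assumes that $R$ is a period and measures how far $S$ is from being one. Define
$$V(S,R)=(D_{R,S}-D_{S,R})(\hat H_{\max(R,S)}),\qquad \hat T\in\arg\min_{S\in\mathcal T}\max_{R\in\mathcal T}V(S,R).$$

**Step 3: the estimator.** Use $\tilde H$ to select $U$ from a finite cover of $K$, and return $\hat H_{\hat T}$. Finally, let $K\uparrow(0,1)$, $r\uparrow1$ and $\eta\downarrow0$ slowly with $n$, as specified in C.4. Call the result $\hat H_n$.

### 4.2 Asymptotic Results of the Estimator

The misfit of a candidate $S$ is measured by
$$\Delta_S=\max_{1\le j\le n/S}\omega(jS),\qquad \omega(i)=\frac1T\sum_{u=1}^T(\phi_{u+i}-\phi_u)^2 .$$
The next two lemmas assume $\mathcal A_1$, (2) and $H\in U$, with $p,q,P$ fixed.

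**Lemma 4.2.** *Uniformly in $S\in\mathcal T$,*
$$\hat H_S-H=\frac1{nJ_n}\sum_{t=1}^nL_t+O_P(1)\Delta_S+o_P(n^{-1/2}).$$

**Lemma 4.3.** $\Delta_{\hat T}=o_P(n^{-1/2})$.

**Theorem 4.4.** *Assume (2). The estimator $\hat H_n$ depends only on the data and the candidate sets. For every $H\in(0,1)$ and $r<1$, uniformly over $\phi\in\Phi_r$ satisfying $\mathcal A_1$,*
$$\sqrt n(\hat H_n-H)=\frac{\Lambda_n}{\sqrt n\,I_n}+o_P(1). \tag{4}$$
*In particular, $\hat H_n$ is efficient at every $H\in(0,1)$.*

**Remark 2.** No smoothness of $t\mapsto\phi_t$ and no minimal strength of the periodicity is assumed. The true period need not be consistently estimable.

## 5 Necessity of the Condition on the Number of Cycles

**Theorem 5.1.** *Suppose that at least half of the elements of $\mathcal T_n$ are at least $\frac12\max\mathcal T_n$, and that (2) fails. Then, for each $H\in(1/4,1)$, no estimator is efficient at $H$.*

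Taking $\mathcal T_n=\{T_n\}$ and $\mathcal T_n=\{1,\dots,T_n^*\}$ in the two theorems gives the thresholds.

**Corollary 5.2.** *An estimator that is efficient at every $H\in(0,1)$ exists*

*(a) for a known period $T_n$, if and only if $T_n=o(n)$;*

*(b) for an unknown period at most $T_n^*$, if and only if $T_n^*=o(n/\log n)$.*

*The same equivalences hold if efficiency is required only at one given $H\in(1/4,1)$.*

**Remark 3.** The proof of Theorem 5.1 uses $1/f\in L^2$. Necessity at a single point $H\le1/4$ is not claimed.

## 6 Conclusions

In the PFAR(1) model, the number of cycles determines whether the Hurst index can be estimated efficiently. Any diverging number suffices when the period is known. When it is unknown, the number of cycles must dominate $\log n$. Neither condition can be weakened.

The estimator serves to establish these limits. Its polynomials come from elimination and compactness arguments, and its tuning sequences from a diagonal argument, so no finite-sample performance is claimed. Practical versions, higher autoregressive orders and an unknown noise scale are not treated here.

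# Appendices

The four appendices prove the results of Sections 2, 3, 4 and 5, in that order.

## Appendix 1. Proof of the Preliminary Results

### A.1. Products of Filtered Noise

Choose conjugate exponents $p_1,p_2\in(1,\infty)$ with $(1+\alpha^2)f\in L^{p_1}$ and $1/f\in L^{p_2}$. This is possible locally uniformly in $H$. The *amplitude* of a filtered version of $\varepsilon$ is its transfer function times $\sqrt f$.

If $U,V$ have amplitudes $\mathsf u,\mathsf v$, then ${:}U_tV_t{:}$ has spectral density $|\mathsf u|^2*|\mathsf v|^2+(\mathsf u\bar{\mathsf v})*(\mathsf v\bar{\mathsf u})$. Hölder's inequality gives
$$\Big\|\sum_tx_t{:}U_tV_t{:}\Big\|_2\le\sqrt2\,\|\mathsf u\|_{2p_1}\|\mathsf v\|_{2p_2}|x|. \tag{5}$$
Cross-spectral densities of such products are convolutions of the same kind, and so are continuous.

Put $s_t^j=\varepsilon_{t-j}w_t$, so that $s_t=\sum_{j\ge1}\pi_{t,j}s_t^j$. Then (5) gives
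$$\Big\|\sum x_th_t\Big\|_2+\Big\|\sum x_ts_t\Big\|_2\le C|x|. \tag{6}$$

The function $(1-e^{-i\lambda})\sqrt f$ is bounded and nonzero almost everywhere. Its multiples by trigonometric polynomials are therefore dense in $L^{2p_1}$ and in $L^{2p_2}$. Hence $\varepsilon$, $g$ and $w$ can be approximated, in the norms of (5), by finite filters of $\varepsilon_t-\varepsilon_{t-1}$. Truncating the sum over $j$ as well, we obtain for each $\eta>0$ centred forms $\tilde h_t,\tilde s_t$ such that
$$\Big\|\sum x_t(h_t-\tilde h_t)\Big\|_2+\Big\|\sum x_t(s_t-\tilde s_t)\Big\|_2\le\eta|x|. \tag{7}$$
They are quadratic in finitely many differences $\varepsilon_{t+i}-\varepsilon_{t+j}$, with coefficients that are fixed polynomials in $\phi^{(t)}$. By dominated convergence, the same coefficients serve on a neighbourhood of any given $H_0$.

### A.2. Proof of Lemma 2.1

Since $w_t$ is orthogonal to $\bar X_u$ for $u<t$, Isserlis' formula gives
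$$\Gamma_{ut}=\operatorname{Cov}(\bar X_{u-1},\bar X_{t-1})\operatorname{Cov}(w_u,w_t).$$
The first factor is $O(\langle u-t\rangle^{2H-2})$. The second is bounded. For $H>1/2$ it is $O(\langle u-t\rangle^{-1})$, because $1/f$ has bounded variation, and for $H=1/2$ it vanishes off the diagonal. Thus $|\Gamma_{ut}|\le C\langle u-t\rangle^{-1-\delta}$.

One of the two covariance operators is at least $cI$: the first if $H\ge1/2$, and the second otherwise. Both have diagonal entries at least $c$. Schur's product theorem gives $\Gamma\ge cI$.

By the quantitative form of Jaffard's theorem [8, Theorem 1.2], the inverse of such a matrix has the same decay. Its constant depends only on $C$, $\delta$ and the $\ell^2$ operator norm of the inverse. So $a$ is well defined and bounded. Moreover, $\Gamma$, and hence $\Gamma^{-1}$, is strongly continuous in $(H,\phi)$. Dominated convergence gives the continuity of $a_0$, and shift equivariance gives the formula for $a_t$.

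By Parseval's identity, the cross-spectral densities at zero of $(h,h)$, $(h,s^j)$ and $(s^i,s^j)$ are $\frac12\int\alpha^2$, $\alpha_j$ and $1\{i=j\}$. Suppose that $(U,V)$ has a continuous cross-spectral density with value $m_0$ at zero. By Fejér's theorem, the sequence
$$t\mapsto\operatorname{Cov}\Big(\sum_{u=1}^nU_u,V_t\Big)-m_01_{[1,n]}(t)$$
then has $\ell^2$ norm $o(\sqrt n)$.

It follows that $t\mapsto\operatorname{Cov}(\sum_{u=1}^nh_u,s_t)$ is within $o(\sqrt n)$ of $b1_{[1,n]}$ in $\ell^2$. The same holds for $\Gamma(a1_{[1,n]})$, by the decay of $\Gamma$ and $\Gamma a=b$. This proves the second part of (3). Consequently
$$\operatorname{Var}\Lambda_n=\operatorname{Cov}\Big(\Lambda_n,\sum_{t=1}^n h_t\Big)+o(n)=nI_n+o(n).$$

The bound $I_n\le C$ is immediate. For the lower bound, the same calculation gives
$$\operatorname{Cov}\Big(\sum_{t=1}^ns_t^j,\Lambda_n\Big)=n\alpha_j-\sum_{t=1}^na_t\pi_{t,j}+o(n).$$
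Since $\alpha$ is unbounded, some $j\ge1$ satisfies $|\alpha_j|>r^{j-1}\sup|a_0|$. By compactness, finitely many $j$ serve for all $H\in K$, with a uniform margin. Cauchy–Schwarz and (5) now give $I_n\ge c$. ∎

### A.3. Proof of Proposition 2.2

Let $\Omega=GG^\top$ be the covariance matrix of $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$, with $G$ lower triangular. Let $\mathsf B$ be the lag matrix and $A=I-\operatorname{diag}(\phi)\mathsf B$. Then $AX=\boldsymbol\varepsilon$ and $\det A=1$. The scores for $H$ and $\phi_t$ are
$$\dot\ell_H=\tfrac12{:}\boldsymbol\varepsilon^\top\Omega^{-1}\dot\Omega\Omega^{-1}\boldsymbol\varepsilon{:},\qquad \dot\ell_t=X_{t-1}(\Omega^{-1}\boldsymbol\varepsilon)_t .$$
For $1\le t\le n$,
$$E[w_t\mid\boldsymbol\varepsilon]=(\Omega^{-1}\boldsymbol\varepsilon)_t,\qquad E[g_t\mid\boldsymbol\varepsilon]=(\dot\Omega\Omega^{-1}\boldsymbol\varepsilon)_t. \tag{8}$$
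Thus the exact score is $E[\sqrt n\,\Xi_n\mid\boldsymbol\varepsilon]+O(1)$ in $L^2$. By (7), $\sqrt n\,\Xi_n$ is within $o(\sqrt n)$ of a function of $\boldsymbol\varepsilon$. This proves the first assertion.

For a trigonometric polynomial $x$ of degree at most $n$, and $-1<\beta\le\beta'<1$,
$$\int|x|^2|\lambda|^{-\beta'}\le Cn^{\beta'-\beta}\int|x|^2|\lambda|^{-\beta}. \tag{9}$$
This is clear on $|\lambda|\ge1/n$. On $|\lambda|\le1/n$, represent $x$ by the Dirichlet kernel and apply Cauchy–Schwarz, which gives $|x(\lambda)|^2\le Cn^{1-\beta}\int|x|^2|\cdot|^{-\beta}$.

Put $U=G^{-1}\dot\Omega G^{-\top}$ and $V=G^{-1}\operatorname{diag}(\dot\phi)\mathsf BA^{-1}G$. Their squared Hilbert–Schmidt norms are $2\operatorname{Var}\dot\ell_H$ and $\operatorname{Var}\sum\dot\phi_t\dot\ell_t$, and both are $O(n)$. Let $\vartheta=u/\sqrt n$. By (9), in operator norm and for every $\epsilon>0$,
$$\|V\|\le Cn^{|H-1/2|},\qquad \|U\|=O(n^\epsilon),\qquad G^{-1}\Omega_{H+\vartheta}G^{-\top}=I+\vartheta U+O(n^{\epsilon-1}).$$

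The vector $e=G^{-1}AX$ is standard normal under $P_{H,\phi}$. Under the alternative, its precision matrix is $I-M$, where $\|M\|\to0$ and $\|M-\vartheta(U+V+V^\top)\|_{HS}\to0$. The log-likelihood ratio is therefore
$$\tfrac12e^\top Me+\tfrac12\log\det(I-M)=\tfrac12{:}e^\top Me{:}-\tfrac14\|M\|_{HS}^2+o(1),$$
which is the stated expansion.

Every linear combination of the normalized exact scores is a centred quadratic form in $e$ whose operator norm tends to zero. This gives joint normality. The covariance follows from (3). ∎

### A.4. Proof of Lemma 2.4

Choose $\kappa\in(0,1)$ with $\kappa\le2-2H$ on $K$, and write $Z_t=\boldsymbol\chi_t\varepsilon_t+Y_t$. For $H\neq1/2$, the coordinates of $Y_t$ are sums of differences $\varepsilon_{t+i}-\varepsilon_t$ with geometrically decaying weights. Also $\rho(j+1)-\rho(j)=O(\langle j\rangle^{2H-3})$. Hence
$$|\rho(u-t)|\le C\langle u-t\rangle^{-\kappa},\qquad |\operatorname{Cov}(Y_u,\varepsilon_t)|+|\operatorname{Cov}(Y_u,Y_t)|\le C\langle u-t\rangle^{-1-\kappa}. \tag{10}$$
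For $H=1/2$ these bounds are immediate.

(i) Every monomial of $A_t[W_t]$ contains a coordinate of $Y_t$. By (10), the covariances of these variables are summable.

(ii) By hypercontractivity, the $L^v$ norm of a Gaussian polynomial of bounded degree is at most $Cv^C$ times its $L^2$ norm. So we may discard any term whose $L^2$ norm is $O(n^{-\delta}(\beta+n^{-1/2}))$, at the cost of decreasing $\delta$.

*The term containing no $Y$.* It is $\mathsf E^\circ[x(\mathbf t)\prod_{l\in J}(\varepsilon_{t_l}^2-1)]$, with $x$ bounded and $\mathsf E^\circ|x|=\beta$. Expand its second moment by Wick's formula, using an independent tuple $\mathbf t'$.

Fix $l\in J$. Every pairing joins $t_l$ to another point. That point is at distance more than $n^{1/4}$, unless some $t'_{l'}$ is within $n^{1/4}$ of $t_l$. Given $\mathbf t$, this exception has probability $O(n^{-3/4})$. The second moment is thus at most $C(n^{-\kappa/4}\beta^2+n^{-3/4}\beta)$, and the term can be discarded.

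*The remaining terms.* Expand them into Wick monomials. By separation and (10), a term in which a coordinate of $Y$ is contracted has $L^2$ norm $O(n^{-3/4})$.

Every other term $F$ belongs to a single Wiener chaos and contains an uncontracted coordinate of some $Y_{t_l}$. Each pairing in $\operatorname{Var}F$ then has a factor $\langle t_l-t'_{l'}\rangle^{-1-\kappa}$, whose design average is $O(1/n)$. A contraction between two $\varepsilon$'s contributes a further factor $n^{-3\kappa/4}$ to $F$, so such terms can also be discarded.

It remains to treat terms $F$ without contractions. If $|J|\ge2$, each pairing also has an edge from a second point of $\mathbf t$ to $\mathbf t'$. Conditional independence gives
$$\operatorname{Var}F\le Cn^{-1}(\nu+n^{-3\kappa/4}).$$
If $J=\{l\}$, the weight of time $u$ in $F$ is $\bar x_u=\mathsf E^\circ[x(\mathbf t)1\{t_l=u\}]$, where $|x|\le C\|A\|$. By (10) and Cauchy–Schwarz, $\operatorname{Var}F\le C\sum_u\bar x_u^2\le C\sigma^2/n$.

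The fourth cumulant of $F$ is a sum over connected diagrams on four independent tuples. Each tuple meets an edge involving $Y$, so there is a spanning tree with at least two such edges. Averaging over its leaves in turn gives $\operatorname{cum}_4(F)\le Cn^{-2-\kappa}$.

Let $DF$ be the Malliavin derivative. We use the Gaussian inequality $\|F\|_v\le C\sqrt v\,\|\,|DF|\,\|_v$ of [16]. In a fixed chaos, $E|DF|^2\le C\operatorname{Var}F$ and $\operatorname{Var}|DF|^2\le C\operatorname{cum}_4(F)$; see [15, Lemma 5.2.4]. Hypercontractivity applied to $|DF|^2-E|DF|^2$ yields
$$\|F\|_v\le C\sqrt{v\operatorname{Var}F}+Cv^C\operatorname{cum}_4(F)^{1/4}.$$
Inserting the preceding bounds proves (ii). ∎

## Appendix 2. Proof of the Results for the Initial Estimators

### B.1. Proof of Proposition 3.1

Fix $k$, and write $\|x\|_{(n)}^2=n^{-1}\sum_{t=1}^n\|x_t\|_{HS}^2$. Under the class design,
$$\|\Pi_SW\|_{(n)}^2=\mathsf E\operatorname{tr}(W_{t_1}W_{t_2}).$$
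By Lemma 2.4, separated pairs contribute $O_P(n^{-\delta})$, uniformly in $S$. The other pairs contribute at most $C\nu\|W\|_{(n)}^2=o_P(1)$.

Since $\Pi_T\gamma=\gamma$, the selected $S$ satisfies $\|\Pi_S\gamma\|_{(n)}\ge\|\gamma\|_{(n)}-o_P(1)$. Pythagoras' theorem then gives $\|\hat\gamma-\gamma\|_{(n)}=o_P(1)$.

Next, the full covariance kernel of $\bar X$ determines $H$. Indeed, suppose that $(H,\phi)$ and $(H',\phi')$ give the same kernel. Under $(H,\phi)$, the sequence $\bar X_t-\phi_t'\bar X_{t-1}$ then has autocovariance $\rho_{H'}$. Its covariances at lag $j$ are $O(\langle j\rangle^{2H-2})$, and are exponentially small if $H=1/2$. So $H'\ne1/2$ implies $H\ne1/2$ and $H'\le H$. By symmetry, $H=H'$.

By compactness, for each $\epsilon>0$ and all large $k$, the sets $\gamma(H,\Phi_r)$ and $\gamma(H',\Phi_r)$ are a fixed positive distance apart whenever $|H-H'|\ge\epsilon$. The criterion is $o_P(n)$ at $H$, and at least $n(c-o_P(1))$ at all such $H'$. Hence $P(|\tilde H-H|\ge\epsilon)\to0$ uniformly. A diagonal argument supplies the window lengths and $\varrho_n$. ∎

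### B.2. Proof of Proposition 3.2

If $H_0=1/2$, take $U=\{1/2\}$, and let $p$ and $q$ be the $(0,-1)$ and $(-1,-1)$ entries of $\gamma$. Assume from now on that $H_0\ne1/2$.

For $\psi=(\psi_i)_{-k<i\le k}$, let $v_{ij}(\psi)$ be the coefficient vector of $(\bar X_i-\psi_i\bar X_{i-1})-(\bar X_j-\psi_j\bar X_{j-1})$. Consider the quadratic equations
$$E_{ij}(\psi;\gamma,H):=v_{ij}(\psi)^\top\gamma\,v_{ij}(\psi)-2+2\rho_H(i-j)=0. \tag{11}$$
Since $v_{ij}(\phi)^\top\boldsymbol\chi_0=0$, the choice $\psi=\phi$ solves (11) for every $\gamma\in\mathcal M(H,\phi)$.

Fix $\phi$, and consider the complex solutions of (11) at the base point $(\gamma(H_0,\phi),H_0)$. Put
$$x_i=\phi_i-\psi_i,\qquad \Sigma_{ij}=\operatorname{Cov}(\bar X_{i-1},\bar X_{j-1}),\qquad B_{ij}=\operatorname{Cov}(\bar X_{i-1},\varepsilon_j).$$
The equations become
$$2M_{ij}=M_{ii}+M_{jj},\qquad M_{ij}=x_ix_j\Sigma_{ij}+x_iB_{ij}+x_jB_{ji}. \tag{12}$$
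Here $\Sigma_{ii}\ge c$, and $\Sigma_{ij},B_{ij}\to0$ uniformly as $|i-j|\to\infty$.

**Step 1: a finite subsystem has injective linearization.** The linear part of (12) is
$$x_i(B_{ii}-B_{ij})+x_j(B_{jj}-B_{ji})=0. \tag{13}$$
For $j\ge1$ we have $\rho(j)=H_0(2H_0-1)\int_0^1\!\int_0^1(j+u-u')^{2H_0-2}\,du\,du'$. Writing the power as a Laplace transform gives
$$\rho(j)=\pm\int_0^1y^{j-1}\mu(dy),$$
where the sign is fixed and $\mu$ is a finite measure with positive density. Thus, for $j\ge i$,
$$B_{ij}=\pm\int_0^1y^{j-i}G_i(y)\,\mu(dy),\qquad G_i(y)=\sum_{l\ge1}\pi_{i,l}y^{l-1}=1+y\phi_{i-1}G_{i-1}(y).$$

From $(G_i-1)^2\le G_{i-1}^2$ we get $2G_i\ge1+G_i^2-G_{i-1}^2$. Summing over $i$ shows that $|B_{ii}|\ge|\rho(1)|/3$ for infinitely many $i>0$.

Also, $G_0$ is analytic near $[0,1]$ and not identically zero, so it has a constant strict sign just to the left of $1$. Hence $B_{0j}$ is nonzero for large $j$ and tends to zero. In particular, $B_{0j}\ne B_{00}$ for all large $j$.

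Choose three large and widely separated indices with $|B_{ii}|\ge|\rho(1)|/3$. In the unknowns $z_i=x_iB_{ii}$, their three equations (13) are an arbitrarily small perturbation of the invertible system $z_i+z_j=0$. They force these three $x_i$ to vanish. Equation (13) with the index $0$ then forces $x_0=0$. Let $\mathcal I$ consist of these four indices.

**Step 2: for large $k$, every complex solution vanishes on $\mathcal I$.** Take any sequence of solutions with $k\to\infty$, and let $m=\max_i|x_i|$. By (12),
$$M_{ii}=M_{ij}+M_{il}-M_{jl}.$$
Choosing $j,l$ far from $i$ and from each other gives $\max_i|M_{ii}|\le o(1)(m^2+m)$. On the other hand, $\max_i|M_{ii}|\ge cm^2-Cm$. So $m$ is bounded.

Every coordinatewise subsequential limit $x$ therefore satisfies $M_{ij}=0$ for all $i,j\in\mathbb Z$. The diagonal equations give $x_i\in\{0,-2B_{ii}/\Sigma_{ii}\}$, so $x$ is real. The Gaussian sequence $e_i=\varepsilon_i+x_i\bar X_{i-1}$ thus has the same law as $\varepsilon$.

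The innovation of $e$ at time $i$ equals that of $\varepsilon$ plus an element of the closed span of $(\varepsilon_j)_{j<i}$. The two innovations have equal variance, so they coincide. Since $\log f$ is integrable, both sequences are the same moving average of their innovations. Hence $e=\varepsilon$ and $x=0$.

So the coordinates in $\mathcal I$ tend to zero as $k\to\infty$, uniformly over solutions. By Step 1, zero is an isolated solution of the subsystem on $\mathcal I$. The claim follows. Fix such a $k$.

**Step 3: elimination.** Treat the entries of $\gamma$ and the values of $\rho$ at nonzero lags as indeterminates. Let $\mathcal O$ be the local ring of real rational functions of them that are defined at the base point, with maximal ideal $\mathfrak m$. Put $\mathcal B=\mathcal O[\psi]/(E_{ij})$.

At the base point, the quadratic leading forms of the $E_{ij}$ have no common nonzero complex root. Indeed, at a root the matrix $(\psi_i\psi_j\Sigma_{ij})$ has the form $(z_i+z_j)$, so it has rank at most two. Since $\Sigma$ is invertible, some $\psi_i$ vanishes. The equations for the pairs $(i,j)$ then give $\psi=0$.

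By the Nullstellensatz, multiples of the leading forms span all forms of some degree. This amounts to the nonvanishing of a minor, so it remains true over $\mathcal O$. Every monomial of that degree thus reduces in $\mathcal B$ to terms of lower degree, and $\mathcal B$ is a finite $\mathcal O$-module. Since $\mathcal O$ is Noetherian, so is the subalgebra $\mathcal B'$ generated by $\psi_i$, $i\in\mathcal I$.

By the lying-over theorem, each maximal ideal of $\mathcal B'$ containing $\mathfrak m$ comes from a complex solution of the full system at the base point. By Step 2, $\mathcal B'/\mathfrak m\mathcal B'$ is therefore a finite-dimensional local algebra. Its maximal ideal $\mathfrak n$ is generated by $x_i$, $i\in\mathcal I$. Step 1 gives $\mathfrak n=\mathfrak n^2$, so $\mathfrak n=0$.

Nakayama's lemma now shows that $\mathcal O\to\mathcal B'$ is onto. Clearing denominators, we obtain polynomials $p,q$ in $(\gamma,\rho)$, with $q\ne0$ at the base point, such that $q\psi_0-p$ is a polynomial combination of the $E_{ij}$. Consequently $p=\phi'_0q$ on $\mathcal M(H,\phi')$ for every $H$ and $\phi'$.

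**Step 4: a common denominator.** By compactness of $\Phi_r$, there are finitely many such pairs $(p_l,q_l)$ whose denominators have no common zero on $\gamma(H_0,\Phi_r)$. Use the largest of their windows, and take $p=\sum p_lq_l$ and $q=\sum q_l^2$. By continuity, $q\ge c$ for $H$ near $H_0$. ∎

## Appendix 3. Proof of the Results for the Efficient Estimator

### C.1. Proof of Proposition 4.1

Fix $p,q$ first. It suffices to prove (ii) with $C\eta$ in place of $\eta$, where $C$ does not depend on $\eta$.

By the Stone–Weierstrass theorem, $a_0(H_0,\cdot)$ is a uniform limit of polynomials in finitely many coordinates. Together with (6) and (7), this gives polynomials $m_{ij}$ and a finite sum
$$F_t=\sum_{i,j}m_{ij}(\phi^{(t)})\big[(\varepsilon_{t+i}-\varepsilon_{t+j})^2-2+2\rho_H(i-j)\big]$$
such that $\|\sum_{t=1}^nF_t-\Lambda_n\|_2\le\eta\sqrt n$ for $H$ near $H_0$. By (3) and (6), the numbers $\lambda_u=\operatorname{Cov}(\sum_{t=1}^nF_t,s_u)$ satisfy
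$$|\lambda|\le C\eta\sqrt n+o(\sqrt n). \tag{14}$$

Enlarge the window, and let $\hat\phi_i(\gamma;H')$ be $p/q$ evaluated on the subwindow centred at $i$. Define the rational function
$$\mathcal R(\gamma;H')=\sum_{i,j}m_{ij}(\hat\phi)\,E_{ij}(\hat\phi;\gamma,H').$$
At $H'=H$ it vanishes on a neighbourhood of $\gamma_0$ in $\mathcal M(H,\phi)$.

We differentiate $\mathcal R$ at $(\gamma_t,H)$. All $E_{ij}$ vanish there, so the derivatives of $m_{ij}$ do not contribute. Gaussian integration by parts gives
$$\operatorname{Cov}(F_t,s_u)=E[\bar X_{u-1}\,\partial F_t/\partial\varepsilon_u].$$
Hence the derivative of $\sum m_{ij}E_{ij}$ in the trial coefficient at time $u$ is $-\operatorname{Cov}(F_t,s_u)$. Its explicit derivative in $H'$ is $-\operatorname{Cov}(F_t,\dot\ell_H)$, except at boundedly many $t$ near $1$ and $n$. Summing over $t$,
$$\sum_t\nabla\mathcal R(\gamma_t;H)[W_t]=\sum_tF_t-\sum_u\lambda_u\nabla(p/q)(\gamma_u;H)[W_u],$$
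$$\sum_t\partial_{H'}\mathcal R(\gamma_t;H)=-\operatorname{Cov}\Big(\sum_tF_t,\dot\ell_H\Big)-\sum_u\lambda_u\,\partial_{H'}(p/q)(\gamma_u;H)+O(1).$$

By Proposition 3.2, $\nabla(p/q)$ annihilates $\boldsymbol\chi_u\boldsymbol\chi_u^\top$. Apply Lemma 2.4(i) with the original window of $p,q$, together with (14). The first sum is then within $C\eta\sqrt n$ of $\Lambda_n$ in $L^2$. Only $n+O(1)$ of the $\lambda_u$ are nonzero, so (14) and Proposition 2.2 show that the second sum is within $C\eta n$ of $-nI_n$.

Finally, let $q_*$ be a product of translates of $q$ that clears the denominators of $\mathcal R$. Choose a polynomial $P_0$ approximating $1/q_*(\cdot\,;H_0)$ on the compact set $\gamma(H_0,\Phi_r)$, and put $P=P_0q_*\mathcal R$. This polynomial vanishes on an open subset of $\mathcal M(H,\phi)$, which proves (i).

The first derivatives of $P$ at $(\gamma_t,H)$ are those of $\mathcal R$ multiplied by $P_0q_*$. After shrinking $U$, this factor is uniformly as close to $1$ as we wish. One more application of Lemma 2.4(i) proves (ii). ∎

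### C.2. Proof of Lemma 4.2

Call a quantity *negligible* if it is $o_P(1)(\Delta_S+n^{-1/2})$ uniformly in $S$. With $v=2+\log|\mathcal T|$, condition (2) makes each of the following negligible:
$$\sqrt{v/(nN)},\qquad \nu\sqrt{v/n},\qquad \sqrt{\Delta_Sv/n},\qquad n^{-\delta}(\Delta_S+n^{-1/2}). \tag{15}$$

For a sequence $x$, put $|x|_*^2=\sum_i\langle i\rangle^{-2}x_i^2$. Because the $\pi_{t,j}$ decay geometrically, $\gamma_0$ and $\boldsymbol\chi_0$ have bounded first and second derivatives in $\phi$ with respect to this norm. Let
$$\mathsf d^2=\sum_{l,l'}|\phi^{(t_l)}-\phi^{(t_{l'})}|_*^2 .$$
In the class design, a pair $(t_l,t_{l'})$ with $l\ne l'$ takes each value $(u,u+jS)$ with probability at most $CS/n^2$. Summing over $u$ and then over $|j|\le n/S$ gives $\mathsf E\mathsf d^2\le C\Delta_S$.

At $H'=H$, expand
$$\tilde P(\gamma_{t_1}+W_{t_1},\dots,\gamma_{t_d}+W_{t_d})=\sum_{J\subset\{1,\dots,d\}}A_J(\mathbf t)[W_{t_l}:l\in J].$$
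Here $A_J$ is the mixed derivative in the arguments in $J$, and depends only on the $\gamma_{t_l}$ with $l\notin J$. We claim that for every $J$, including $J=\emptyset$,
$$A_J(\mathbf t)[\boldsymbol\chi_{t_l}\boldsymbol\chi_{t_l}^\top:l\in J]=O(\mathsf d^2). \tag{16}$$

Let $\bar\phi\in\Phi_r$ be the average of $\phi^{(t_l)}$ over $l\notin J$, or $\phi^{(t_1)}$ if there is no such $l$. Let $\bar\gamma$ and $\bar{\boldsymbol\chi}$ correspond to $\bar\phi$. Each $\gamma_{t_l}-\bar\gamma$ is $O(\mathsf d)$, and their sum over $l\notin J$ is $O(\mathsf d^2)$. By symmetry of $\tilde P$, replacing these $\gamma_{t_l}$ by $\bar\gamma$ costs $O(\mathsf d^2)$. Also
$$\boldsymbol\chi_{t_l}\boldsymbol\chi_{t_l}^\top=\bar{\boldsymbol\chi}y_l^\top+y_l\bar{\boldsymbol\chi}^\top+O(\mathsf d^2),\qquad y_l=\boldsymbol\chi_{t_l}-\bar{\boldsymbol\chi}/2 .$$
What remains is a derivative of $\tilde P$ along $\mathcal M(H,\bar\phi)^d$. By Proposition 4.1(i) and uniqueness of polarization, $\tilde P$ vanishes on that set. This proves (16).

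We now apply Lemma 2.4(ii), (15) and (16).

- The term $J=\emptyset$ contributes $O(\Delta_S)$.
- The terms with $|J|\ge2$ are negligible.
- For $J=\{l\}$, we have $A_J=d^{-1}\nabla P(\gamma_{t_l};H)+O(\mathsf d)$. The leading form annihilates $\boldsymbol\chi_{t_l}\boldsymbol\chi_{t_l}^\top$, so the remainder has $\sigma^2+\beta\le C\Delta_S$ and is negligible.

Each $t_l$ is uniform, so the leading linear terms sum to $n^{-1}\sum_t\varpi_tL_t$. Here $\varpi_t=1-O(\nu)$ is the probability of separation given $t_l=t$. Replacing $\varpi_t$ by $1$ is negligible, by Lemma 2.4(ii) with $m=1$, $\sigma\le C\nu$ and $\beta=0$. Therefore
$$\Psi_S(H)=n^{-1}\sum_tL_t+O(\Delta_S)+\text{negligible}. \tag{17}$$

Apply Lemma 2.4(ii) to each monomial of $\partial_{H'}\tilde P$, using only $\beta,\sigma\le C$. Uniformly in $S$ and in $H'$ near $H$,
$$\partial_{H'}\Psi_S(H')=-J_n+O\big(\sqrt{\Delta_S}+|H'-H|+\nu\big)+O_P(n^{-\delta}). \tag{18}$$

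Work on the event $|\tilde H-H|\le\varrho_n/2$, and fix a small $c_1>0$. If $\Delta_S\le c_1\varrho_n$, then (17) and (18) show that, with probability tending to one, $\Psi_S$ is monotone on the search interval and has a zero within $\varrho_n/2$ of $H$. The mean value theorem gives the expansion. If $\Delta_S>c_1\varrho_n$, the expansion holds because $|\hat H_S-H|\le2\varrho_n$ and $n^{-1}\sum L_t=O_P(n^{-1/2})$. ∎

### C.3. Proof of Lemma 4.3

Consider the grid designs for $(T,S)$ and $(S,T)$. In both, each difference $t_l-t_{l'}$ is congruent modulo $T$ to a multiple of $S$ of size at most $n$. Averaging over $s$ alone gives
$$\mathsf E[\mathsf d^2\mid j,i_1,\dots,i_{2d}]\le C\Delta_S. \tag{19}$$

*Fluctuations.* For every $H'$, the function $\tilde Q$ and its gradient vanish when all arguments are equal. Expanding it as in C.2 gives $A_\emptyset=O(\mathsf d^2)$ and $\|A_{\{l\}}\|=O(\mathsf d)$.

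At $H'=H$, the polynomial $Q$ is the square of a polynomial vanishing on $\mathcal M\times\mathcal M$, where $\mathcal M=\mathcal M(H,\phi^{(t_1)})$. So $\tilde Q$ and its gradient vanish on $\mathcal M^{2d}$. The left side of (16) is an alternating sum of values of $\tilde Q$ at arguments $\gamma_{t_l}$ or $\gamma_{t_l}+\boldsymbol\chi_{t_l}\boldsymbol\chi_{t_l}^\top$. All of these lie within $O(\mathsf d)$ of $\mathcal M$. Hence (16) holds for $\tilde Q$ too.

By Lemma 2.4(ii), both $D_{T,S}(H)$ and $D_{S,T}(H)$ equal their respective terms $\mathsf E^\circ A_\emptyset$ up to negligible errors.

The function $\partial_{H'}\tilde Q$ also vanishes to second order when all arguments are equal. The $H'$-derivatives of both statistics are therefore $O(\Delta_S)+O_P(n^{-\delta})$. The error of $\hat H_{\max(S,T)}$ is at most $2\varrho_n$, and by Lemma 4.2 it is also $O_P(\Delta_S+n^{-1/2})$. Substituting it for $H$ has a negligible effect.

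*The main term of $D_{T,S}$.* The first $d$ covariance matrices equal $\gamma_s$, and the last $d$ equal $\gamma_{s+jS}$. Hence $A_\emptyset\ge c(\phi_s-\phi_{s+jS})^2$. Given $(s,j)$, separation has probability $1-O(\nu)$. So $\mathsf E^\circ A_\emptyset\ge c\,\mathsf E\,\omega(jS)$.

The function $\sqrt\omega$ is even and subadditive. Put $j^*=\lfloor n/(3S)\rfloor$. For $i\le j^*/2$, average the inequality $\omega(iS)\le2\omega(jS)+2\omega((j+i)S)$ over $0\le j\le j^*/2$. This gives $\omega(iS)\le C\,\mathsf E\,\omega(jS)$. Every integer up to $n/S$ is a sum of boundedly many such $i$. Thus $\mathsf E^\circ A_\emptyset\ge c\Delta_S$.

*The main term of $D_{S,T}$.* The shift $jT$ does not change the covariances. Given $(s,j)$, the $2d$ matrices $\gamma_{t_l}$ are independent with a common mean $\bar\gamma$. So the unrestricted conditional average of $A_\emptyset$ is $Q(\bar\gamma,\bar\gamma)=0$. Failure of separation does not depend on $s$ and has probability $O(\nu)$. By (19), $|\mathsf E^\circ A_\emptyset|\le C\nu\Delta_S$.

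*Conclusion.* There is $z_n=o_P(n^{-1/2})$ such that, with probability tending to one, $V(S,T)\ge c\Delta_S-z_n$ for all $S$. Since $V$ is antisymmetric, $\max_RV(T,R)\le z_n$. Therefore
$$c\Delta_{\hat T}-z_n\le V(\hat T,T)\le\max_RV(\hat T,R)\le\max_RV(T,R)\le z_n. \qquad∎$$

### C.4. Proof of Theorem 4.4

Fix $K$, $r$ and a small $\eta$. Cover $K$ by finitely many relatively open intervals $U$ from Proposition 4.1, so that each point lies in at most two. Select the first that contains every point of $K$ within $\varrho_n$ of $\tilde H$. For large $n$ one exists, and with probability tending to one it contains $H$.

By Lemmas 4.2 and 4.3 and Proposition 4.1(ii), the resulting estimator satisfies (4) with an additional error of $L^2$ norm at most $C\eta$. The constant $C$ depends only on $K$ and $r$.

For $m\ge5$, take $r=1-1/m$ and
$$K_m=\{1/2\}\cup\{H\in[1/m,1-1/m]:|H-1/2|\ge1/m\}.$$
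With $\eta$ small enough, we obtain an estimator $\hat H_n^{[m]}$ and an integer $n_m$ such that, for $n\ge n_m$,
$$\sup_{H\in K_m,\ \phi}P_{H,\phi}\Big(\Big|\sqrt n(\hat H_n^{[m]}-H)-\frac{\Lambda_n}{\sqrt nI_n}\Big|>\frac1m\Big)\le\frac1m .$$
Take the $n_m$ increasing, and set $\hat H_n=\hat H_n^{[m]}$ for $n_m\le n<n_{m+1}$. Every pair $(H,r)$ is eventually covered, which proves (4).

Efficiency follows from Proposition 2.2 with $\dot\phi=0$ and Le Cam's third lemma, applied along subsequences on which $I_n$ converges. ∎

## Appendix 4. Proof of Theorem 5.1

Fix $H\in(1/4,1)$, so that $1/f\in L^2$. Pass to a subsequence on which $N\le C_1\log(2|\mathcal T|)$. In particular, $N\le C\log n$.

Draw $T$ uniformly from the candidates that are at least $\frac12\max\mathcal T$. Draw independent random signs $\xi_1,\dots,\xi_T$, extend them periodically, and set
$$\phi_t=\tau(\xi_t+\theta\xi_{t-j_0}),\qquad \tau^2=c_0n^{-1/2}.$$
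The constants $\theta\in\{0,1\}$ and $j_0\ge1$ are chosen in D.2, and $c_0>0$ is small. Let $\mathbb Q$ be the resulting mixture, and let $\mathbb P$ be the law with $\phi=0$.

### D.1. A Second Moment Bound

Write $\boldsymbol\varepsilon=\zeta+Ge$, where $e$ is standard normal and independent of $\zeta$, as follows.

- If $H<1/2$, take $\zeta=0$ and let $G$ be the Cholesky factor of $\Omega$.
- If $H\ge1/2$, then $f$ is bounded below. Take $G=cI$, and let $\zeta$ be stationary Gaussian with spectral density $f-c^2\ge0$.

Adjoin $\zeta$ to the observations; its law does not depend on $\phi$. Let
$$\mathcal E=\Big\{\max_t|\zeta_t|\le\log n,\ \sum_t\zeta_t^4\le Cn\Big\}.$$
Since $\operatorname{Var}\sum\zeta_t^4=O(n^{2-\delta})$, hypercontractivity and Gaussian tail bounds show that $\mathcal E^c$ has probability smaller than any power of $n$. We prove that $\mathcal L=d\mathbb Q/d\mathbb P$ satisfies
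$$E_{\mathbb P}[\mathcal L^21_{\mathcal E}]\le C. \tag{20}$$

Let $\phi,\phi'$ be independent draws from the prior, and condition on $\zeta\in\mathcal E$. Put $V=G^{-1}\operatorname{diag}(\phi)\mathsf BG$, define $V'$ from $\phi'$, and set $z=G^{-1}\zeta$.

We have $\|V\|\to0$, and the Schatten $4$-norm of $V$ is bounded. For $H\ge1/2$ this is immediate, since $V=\operatorname{diag}(\phi)\mathsf B$. For $H<1/2$, $\|G\|$ is bounded and (9) gives $\|V\|\le C\tau n^{1/2-H}\to0$. Also, (8) gives $\Omega^{-1}\le\operatorname{Cov}(w_1,\dots,w_n)$, so $\operatorname{tr}\Omega^{-2}\le n\int f^{-2}$. This bounds the Schatten norm.

With $x=G^{-1}X$, the conditional likelihood ratio is
$$\mathcal L_\phi=\exp\big((Vx)^\top(x-z)-\tfrac12|Vx|^2\big).$$
Thus $\mathcal L_\phi\mathcal L_{\phi'}=\mathcal L_{\phi+\phi'}\exp((Vx)^\top V'x)$. Put $y=z+e$ and $\mathsf C=(I-V-V')^{-1}$, and let $B$ be the symmetric part of $\mathsf C^\top V^\top V'\mathsf C$. Since $\|B\|\to0$, the Gaussian integral gives
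$$\log E_{\mathbb P}[\mathcal L_\phi\mathcal L_{\phi'}\mid\zeta]=\log E_e\exp(y^\top By)\le\operatorname{tr}B+z^\top Bz+C\|B\|_{HS}^2+C|Bz|^2 .$$

The last two terms are bounded. For the first this follows from Hölder's inequality for Schatten norms. For the second, $z\neq0$ only if $H\ge1/2$, and then $\|V\|\le2\tau$ and $|z|^2\le Cn$.

Expand $\mathsf C=I+(V+V')+(V+V')^2\mathsf C$. For the same reasons, all terms with at least four factors $V$ or $V'$ are bounded. The logarithm is therefore at most $C+q_2+q_3+q_3'$, where
$$q_2=E_e[(Vy)^\top V'y],\qquad q_3=E_e\big[(V^2y)^\top V'y+(Vy)^\top V'Vy\big],$$
and $q_3'$ is obtained by exchanging $V$ and $V'$. By Hölder's inequality, it suffices to bound the expectations of $e^{3q_2}$ and $e^{3q_3}$ over the signs, given the two periods $T,T'$.

*The cubic term.* It is linear in $\phi'$. For any vector $\phi'$ we have $\|V'\|_{HS}\le C|\phi'|$, because $\|G\|$ and the diagonal of $(GG^\top)^{-1}$ are bounded. So the trace part of $q_3$ is at most $C|\phi'|$. The part involving $z$ is at most $C\tau^2\log^2n\sum_t|\phi'_t|\le C|\phi'|\log^2n$.

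The map $\xi'\mapsto\phi'$ has norm at most $C\tau\sqrt N$. Conditionally on $\xi$,
$$Ee^{3q_3}\le\exp(C\tau^2N\log^4n)\le C.$$

*The quadratic term.* We have $q_2=\phi^\top\Gamma^\circ\phi'$, where
$$\Gamma^\circ_{ut}=\big((GG^\top)^{-1}\big)_{ut}\,E[(\mathsf B\boldsymbol\varepsilon)_u(\mathsf B\boldsymbol\varepsilon)_t\mid\zeta].$$
If $H\ge1/2$, this matrix is diagonal. If $H<1/2$, its entries are $O(|\rho(u-t)|)$. In both cases
$$|\Gamma^\circ_{ut}|\le k_u\langle u-t\rangle^{-1-\delta},\qquad \max_uk_u\le C\log^2n,\qquad \sum_uk_u^2\le Cn.$$

Write $q_2=\xi^\top M\xi'$. Then $\|M\|\le C\tau^2N\log^2n\to0$. Comparing signs with Gaussian variables gives
$$Ee^{3q_2}\le\det(I-9M^\top M)^{-1/2}\le\exp(C\|M\|_{HS}^2).$$
Moreover,
$$\|M\|_{HS}^2\le C\tau^4\sum_{u,t}\ \sum_{|i|,|j|\le2N}|\Gamma^\circ_{ut}\Gamma^\circ_{u+iT,\,t+jT'}|\le Cc_0^2\sum_{|i|,|j|\le2N}\langle iT-jT'\rangle^{-1-\delta}.$$

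The last sum is always $O(N)$. It is $O(1)$ unless $|iT-jT'|\le N^2$ for some $(i,j)\ne(0,0)$. Such a pair has $j\neq0$, since $T>N^2$ for large $n$. For a given $T$, the exception therefore concerns at most $CN^4$ values of $T'$. As $2|\mathcal T|\ge e^{N/C_1}$,
$$E_{\mathbb P}[\mathcal L^21_{\mathcal E}]\le C+CN^4e^{-N/C_1}e^{Cc_0^2N}.$$
For small $c_0$ this proves (20). In particular, $\mathbb Q$ is contiguous to $\mathbb P$.

### D.2. The Mixture Shifts the Efficient Score

At $\phi=0$, the sequence $a$ is constant and $I_n=I$ does not depend on $n$. Let $\Lambda_n^\circ$ be the exact score at $(H,0)$ in the direction $(1,-a)$. It is a function of the data.

By Proposition 2.2 and (7), for each $\eta>0$ there is a statistic
$$F=\sum_{k<t\le n-k}\ \sum_{|j|\le k}m_j\big(X_tX_{t+j}-\rho(j)\big),\qquad m_j=m_{-j},$$
with $\|F-\Lambda_n^\circ\|_{L^2(\mathbb P)}\le\eta\sqrt n$ for large $n$. Let $m(\lambda)=\sum m_je^{ij\lambda}$. As $\eta\to0$, the construction in A.1 and Hölder's inequality give
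$$mf\to m^*f:=\alpha/2-a\cos\lambda\quad\text{in }L^2 .$$
Since $1/f\in L^2$, the coefficients $m_j$ converge to the Fourier coefficients $m_j^*$ of $m^*$.

At fixed lags and for large $n$, the prior has autocovariance $\tau^2\mathsf r(j)$, where $\mathsf r(0)=1+\theta$, $\mathsf r(\pm j_0)=\theta$, and $\mathsf r(j)=0$ otherwise. For $t\ge3$ we have, in $L^2$,
$$X_t=\varepsilon_t+\phi_t\varepsilon_{t-1}+\phi_t\phi_{t-1}\varepsilon_{t-2}+O(\tau^3).$$
Hence, apart from boundedly many initial times,
$$E_{\mathbb Q}X_tX_{t+j}-\rho(j)=\tau^2\big[\mathsf r(j)\rho(j)+\mathsf r(1)\{\rho(j+2)+\rho(j-2)\}\big]+O(\tau^3).$$

The event $\mathcal E^c$ contributes $o(1)$ to $E_{\mathbb Q}F$. By (20), $|E_{\mathbb Q}[1_{\mathcal E}(F-\Lambda_n^\circ)]|\le C\eta\sqrt n$. Letting $n\to\infty$ and then $\eta\to0$ gives
$$\frac{E_{\mathbb Q}[1_{\mathcal E}\Lambda_n^\circ]}{\sqrt n}\longrightarrow c_0\Big(\sum_j\mathsf r(j)\rho(j)m_j^*+\mathsf r(1)\alpha_2\Big). \tag{21}$$

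We choose the prior so that this limit is nonzero.

- If $m_0^*\ne0$, take $\theta=0$.
- If $m_0^*=0$ and $H=1/2$, take $\theta=j_0=1$. The bracket is $\alpha_2=\partial_H\rho(2)=\log(27/16)$.
- If $m_0^*=0$ and $H\ne1/2$, note that $m^*$ is not a trigonometric polynomial. Indeed, $m^*f$ diverges logarithmically at zero, whereas an even trigonometric polynomial times $f$ is bounded or diverges like a power. Take $\theta=1$ and $j_0\ge2$ with $m^*_{j_0}\ne0$. The bracket is $2\rho(j_0)m^*_{j_0}\ne0$.

### D.3. Completion of the Proof

Suppose that $\hat H_n$ is efficient at $H$. By Lemma 2.1, $I_n(H,\phi)\to I$ whenever $\sup_t|\phi_t|\to0$.

Constant sequences have every period, so the family $(H+u/\sqrt n,-ua/\sqrt n)$ satisfies $\mathcal A_1$. It is locally asymptotically normal with information $I$, and $\hat H_n$ is regular in it with limit $\mathcal N(0,1/I)$. The equality case of the convolution theorem [10, Ch. 7] states that such an estimator is asymptotically linear in the score:
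$$\sqrt n(\hat H_n-H)=\frac{\Lambda_n^\circ}{\sqrt n\,I}+o_{\mathbb P}(1).$$
By contiguity, the same expansion holds under $\mathbb Q$.

Definition 2.3 applies along every sequence in the support of the prior, and hence uniformly over that support. So $\sqrt n(\hat H_n-H)\xrightarrow{\mathcal L}\mathcal N(0,1/I)$ under $\mathbb Q$. It follows that $\Lambda_n^\circ/\sqrt n\xrightarrow{\mathcal L}\mathcal N(0,I)$ under $\mathbb Q$.

The fourth moments of $\Lambda_n^\circ/\sqrt n$ are bounded under $\mathbb P$. By (20), $1_{\mathcal E}\Lambda_n^\circ/\sqrt n$ is therefore bounded in $L^2(\mathbb Q)$, and its mean must tend to zero. This contradicts (21). ∎
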